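# Globally Optimal Fusion of Local Kalman Estimates over Multiple Lossy Channels in Expected Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ sensors that observe an $n$-dimensional linear Gaussian process with nonsingular process noise and send steady-state Kalman estimates of their observable components over lossy channels. Wu, Ding, Li and Shi obtain the best unbiased linear combination of the latest packets in $O(n^5N^{2.5})$ operations per step, and leave globally optimal fusion for future work. With the same packets and channels, we compute exactly the conditional mean of the state given all packets received. For Bernoulli channels with arrival rates bounded below, the expected number of real operations per step is $O(n^2N+n^3\log^3N)$. For algebraic algorithms, the term $n^2N$ is unavoidable in the worst case. For arbitrary arrival sequences, the amortized cost is $O(n^3N^2)$. The error never exceeds that of the best linear combination and can be smaller by an arbitrarily large factor. We also reduce the expected cost of the original coefficient problem to $O(n^5N^2\log^2N)$.

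**Keywords:** Sensor fusion, Kalman filter, lossy channel, collective observability, computational complexity.

## 1 Introduction

In a large sensor network, each node usually sees only part of the monitored process, and some of its transmissions are lost. A remote estimator must then combine partial estimates that have different ages and correlated errors. Both the accuracy of this fusion and the growth of its cost with the number of sensors matter.

A standard approach is to combine the latest local estimates with matrix weights (Sun and Deng, 2004). Wu et al. (2020) extended it to lossy channels and to sensors that are only collectively observable. Their main theorem obtains the optimal weights from a linear program, with stated complexity $O(n^5N^{2.5})$. They also give a closed form and a sufficient condition for stability, and they list globally optimal fusion as a future direction.

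Earlier packets carry further information. For locally detectable sensors that transmit one at a time, Leong et al. (2017) combine the incoming estimate with the previous fused one while propagating all pairwise cross-covariances. The conditional mean given all packets can be obtained by stacking the process and the local filters in one Kalman filter, at a cost of $O(n^3N^3)$ per step.

Tracklet methods avoid cross-covariances by extracting the new information in each local estimate (Drummond, 1997). With process noise, they are in general optimal only when every estimate is delivered. Augmented-state methods remove this restriction by transmitting estimates of the states at several times (Govaers et al., 2015). Buffered filtering of delayed raw measurements is treated by Schenato (2007). Chiuso and Schenato (2011) show that, under packet loss, bounded packets cannot in general match the transmission of complete measurement histories.

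In this work, the sensors and packets are those of Wu et al. (2020), and there is no feedback. "Globally optimal" means optimal among all functions of the received packets. There are two difficulties:

1. The errors of all sensors are **coupled**. Merely writing down their joint covariance can take order $n^2N^2$ operations.
2. Packets arrive **asynchronously**. A packet that follows a long outage depends on many past states, and outages have no deterministic bound.

Our contributions are the following. Expected costs refer to Bernoulli channels with rates bounded below.

1. We compute the **globally optimal estimate** exactly, with bounded memory, in $O(n^2N+n^3\log^3N)$ expected operations per step. For every arrival sequence, the amortized cost is $O(n^3N^2)$ (**Theorem 1**). To our knowledge, no earlier exact method for these packets has cost linear in $N$.
2. For every plant, we construct sensors for which each algebraic algorithm needs $\Omega(n^2N)$ expected operations, even with free precomputation (**Theorem 2**).
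3. We solve the **original coefficient problem** exactly in $O(n^5N^2\log^2N)$ expected operations, and approximately at a cost nearly linear in $N$ (**Theorem 3**).

We also show that both fusion rules attain the stability threshold of the type found by Gupta et al. (2009) (Proposition 1).

Section 2 sets up the two fusion problems, and Section 3 states the results. Section 4 shows by example that the gain in accuracy is unbounded. Section 5 concludes, and the longer proofs are in the appendices.

**Notations.** A prime denotes transposition, $\operatorname{col}$ stacks blocks vertically, and $\|x\|_S^2=x'Sx$. Costs count exact operations on real numbers: arithmetic, square roots and comparisons. Unless stated otherwise, constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on the number $\lambda$ in Assumption 2.

## 2 Preliminaries

### 2.1 Process and sensor models

Let $N\ge2$ and
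$$x_{k+1}=Ax_k+w_k,\qquad y_k^i=C_ix_k+v_k^i,\qquad i=1,\dots,N.$$
Here $x_k\in\mathbb R^n$ and $C_i\ne0$. The noises $w_k\sim\mathcal N(0,Q)$ and $v_k^i\sim\mathcal N(0,R_i)$, with $R_i>0$, are mutually independent.

**Assumption 1.** $Q>0$, and $(A,\operatorname{col}(C_1,\dots,C_N))$ is observable.

Let the columns of $V_i\in\mathbb R^{n\times n_i}$ be an orthonormal basis of the orthogonal complement of the unobservable subspace of $(A,C_i)$. With $A_i=V_i'AV_i$ and $\tilde C_i=C_iV_i$, we have $V_i'A=A_iV_i'$ and $C_i=\tilde C_iV_i'$.

Sensor $i$ estimates $V_i'x_k$ by the steady-state Kalman filter
$$p_k^i=F_ip_{k-1}^i+K_iy_k^i,\qquad F_i=(I-K_i\tilde C_i)A_i,\tag{1}$$
where $F_i$ has spectral radius less than one. The error $e_k^i=V_i'x_k-p_k^i$ satisfies
$$e_k^i=F_ie_{k-1}^i+E_iw_{k-1}-K_iv_k^i,\qquad E_i=(I-K_i\tilde C_i)V_i'.\tag{2}$$
Denote its stationary covariance by $\bar P_i$, and put
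$$D_{i,g}=\sum_{j=0}^{g-1}F_i^jK_iR_iK_i'(F_i')^j,\qquad D_i=\lim_{g\to\infty}D_{i,g}.$$
The single-sensor matrices $V_i,A_i,F_i,E_i,K_iC_i,K_iR_iK_i'$ and $D_i$ are regarded as model data.

The vector $(x_0,p_0^1,\dots,p_0^N)$ is Gaussian and independent of the subsequent noises. As in Wu et al. (2020), the local errors start in their joint steady state. The remote estimator knows all $p_0^i$ and the conditional law $\mathcal N(\bar x_0,\Pi_0)$ of $x_0$ given them.

### 2.2 Communication over lossy channels

At time $k$, sensor $i$ sends $p_k^i$. Let $\gamma_k^i=1$ if this packet arrives and $\gamma_k^i=0$ otherwise, with $\gamma_0^i=1$. The indicators are independent of the initial data and the noises. All covariances below are conditional on the indicators.

Define the last arrival times and the holding times by
$$t_k^i=\max\{t\le k:\gamma_t^i=1\},\qquad \tau_k^i=k-t_k^i,\qquad \bar\tau_k=\max_i\tau_k^i.$$
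A packet of sensor $i$ that arrives at time $k\ge1$ has *gap* $g=k-t_{k-1}^i$. The information $\mathcal I_k$ consists of the indicators and the received packets up to time $k$.

**Assumption 2.** The $\gamma_k^i$, $k\ge1$, are independent, and $\mathbb P(\gamma_k^i=1)=\lambda_i\ge\lambda>0$.

This assumption is used only when we average over the arrivals. It implies
$$\mathbb P(\tau_k^i\ge j)\le e^{-\lambda j}.\tag{3}$$

### 2.3 Linear fusion and its error covariance

Fix $k$ and write $\tau_i=\tau_k^i$. Linear fusion forms
$$\hat x_k^{\rm L}=\sum_iW_i'A_i^{\tau_i}p^i_{k-\tau_i}.$$
Put $W=\operatorname{col}(W_i)$ and $V=\operatorname{col}(V_i')$. The unbiasedness constraint is $W'V=I$. It is feasible because $V$ has rank $n$ by Assumption 1. Under this constraint, $x_k-\hat x_k^{\rm L}=\sum_iW_i'\varepsilon^i$, where
$$\varepsilon^i=A_i^{\tau_i}e^i_{k-\tau_i}+\sum_{s=0}^{\tau_i-1}A_i^sV_i'w_{k-1-s}.\tag{4}$$

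Substituting the stationary solution of (2) into (4) gives the covariance of $\operatorname{col}(\varepsilon^i)$:
$$\Sigma=D+\sum_{s\ge0}\Phi_sQ\Phi_s'.\tag{5}$$
Here $D$ is block diagonal with blocks $A_i^{\tau_i}D_i(A_i')^{\tau_i}$, and the $i$th block of $\Phi_s$ is
$$\Phi_s^i=\begin{cases}A_i^sV_i',&s<\tau_i,\\ A_i^{\tau_i}F_i^{s-\tau_i}E_i,&s\ge\tau_i.\end{cases}$$

**Remark 1.** For unequal holding times, (5) corrects the cross-covariance formula in Wu et al. (2020). For example, let $n=1$, $A=0$, $\tau_i=0$ and $\tau_j=1$. Their formula gives zero, whereas the covariance is $E_iQV_j\ne0$. Their optimization argument is unaffected. All our comparisons use the true covariance (5).

### 2.4 Problem formulation

**Problem 1 (Unbiased linear fusion).** Minimize $\operatorname{tr}(W'\Sigma W)$ subject to $W'V=I$.

This is the problem of Wu et al. (2020), written without padding the local estimates with zeros. Let $P_k^{\rm L}$ be the error covariance of a minimizer.

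**Problem 2 (Globally optimal fusion).** Compute $\hat x_k=\mathbb E[x_k\mid\mathcal I_k]$ and $P_k=\operatorname{Cov}(x_k\mid\mathcal I_k)$ recursively.

The conditional mean minimizes the mean-square error matrix among all functions of $\mathcal I_k$. In particular, $P_k\le P_k^{\rm L}$ for every arrival sequence.

## 3 Main results

### 3.1 Globally optimal fusion

We first replace the packets by observations with independent noises. Differencing successive estimates is the tracklet idea. To keep it exact, we treat each difference as an observation of a segment of the trajectory.

**Lemma 1.** *Choose $M_{i,g}$ with $\operatorname{rank}D_{i,g}$ rows such that $M_{i,g}D_{i,g}M_{i,g}'=I$. For a packet of sensor $i$ arriving at time $t$ with gap $g$, put*
$$\zeta=M_{i,g}(p_t^i-F_i^gp_{t-g}^i),\qquad H_{i,g}=M_{i,g}\,[\,F_i^{g-1}K_iC_i\ \cdots\ F_iK_iC_i\ \ K_iC_i\,].$$
*Let $Q_0=A\Pi_0A'+Q$. The density of $(x_1,\dots,x_k)$ given $\mathcal I_k$ is proportional to $e^{-\psi_k/2}$, where*
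$$\psi_k=\|x_1-A\bar x_0\|^2_{Q_0^{-1}}+\sum_{s=2}^k\|x_s-Ax_{s-1}\|^2_{Q^{-1}}+\sum\big\|H_{i,g}\operatorname{col}(x_{t-g+1},\dots,x_t)-\zeta\big\|^2.\tag{6}$$
*The last sum runs over all packets received at times $1,\dots,k$.*

**Proof.** By (1),
$$p_t^i-F_i^gp_{t-g}^i=\sum_{j<g}F_i^jK_i\big(C_ix_{t-j}+v_{t-j}^i\big).$$
This vector lies in the range of $[K_i\ \cdots\ F_i^{g-1}K_i]$, which equals the range of $D_{i,g}$ because $R_i>0$. The map $M_{i,g}$ is injective on that range. Hence the initial packets and the vectors $\zeta$ determine all received packets, and conversely.

Moreover, $\zeta-H_{i,g}\operatorname{col}(x_{t-g+1},\dots,x_t)$ is a standard Gaussian vector formed from $v^i_{t-g+1},\dots,v^i_t$. Different received packets use disjoint sets of measurement noises. These vectors are therefore independent of each other, of the trajectory, and of the initial packets. Bayes' rule gives (6). ∎

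We store (6) in square-root information form (Bierman, 1977), with the states in chronological order. As in incremental smoothing (Kaess et al., 2008), a term involving only recent states changes only the trailing part of the triangular factor. We add two devices: packets with short gaps are pooled using precomputed tables, and states kept for long outages are compressed without loss.

At time $k$, the algorithm represents the law of
$$\xi=\operatorname{col}(\theta,x_{a+1},\dots,x_k),\qquad a<k.$$
The summary $\theta$ is either absent or an $nN$-dimensional linear function of $x_1,\dots,x_a$. We count $\theta$ as $N$ blocks and each state as one block. The algorithm stores the last packet and arrival time of every sensor, and maintains three invariants.

* **(I1)** The density of $\xi$ given $\mathcal I_k$ is proportional to $\exp(-\|U\xi-u\|^2/2)$, for a stored nonsingular upper triangular matrix $U$ and a stored vector $u$.
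* **(I2)** If $t_k^i<a$, then $\theta$ is present and a stored matrix $S_i$ satisfies
$$S_i\theta=\sum_{s=t_k^i+1}^{a}F_i^{a-s}K_iC_ix_s.\tag{7}$$
* **(I3)** The vector $\xi$ has fewer than $3N$ blocks. If $\theta$ is present, then $k-a\ge N$.

Set
$$h=\min\{\lceil\lambda^{-1}\ln N\rceil,\ \lfloor N^{2/3}\rfloor\},$$
and tabulate $F_i^g$, $M_{i,g}$, $H_{i,g}$ and $H_{i,g}'H_{i,g}$ for all $i$ and all $g\le h$.

**Algorithm 1.** Start with $a=0$ and empty $\xi$. At time $k\ge1$, perform the following steps.

1. *Prediction.* Append $x_k$ to $\xi$. Append the rows $Q^{-1/2}(x_k-Ax_{k-1})$ to $U\xi-u$, using $Q_0^{-1/2}(x_1-A\bar x_0)$ when $k=1$. Restore triangular form by Givens rotations.

2. *Short gaps.* If packets with $g\le h$ arrive, let $\ell$ be their largest gap. Form $J=\sum H_{i,g}'H_{i,g}$ and $b=\sum H_{i,g}'\zeta$ over these packets, with all terms aligned at the last block. Let $U_2$ be the trailing $n\ell\times n\ell$ submatrix of $U$, and $u_2$ the corresponding part of $u$. Replace them by the upper triangular $\tilde U$ and the vector $\tilde u$ defined by
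$$\tilde U'\tilde U=U_2'U_2+J,\qquad \tilde U'\tilde u=U_2'u_2+b.$$

3. *Long gaps.* For each arriving packet with $g>h$, append its rows in (6) and eliminate them by Givens rotations. If $k-g<a$, first replace the terms involving $x_s$, $s\le a$, by $M_{i,g}F_i^{k-a}S_i\theta$.

4. *Output.* With $U_*$ the last diagonal block of $U$ and $u_*$ the last block of $u$, return $U_*^{-1}u_*$ and $(U_*'U_*)^{-1}$.

5. *Deletion.* Let $t=\min\{k-1,t_k^1,\dots,t_k^N\}$. If $t\ge a$, delete $\theta$ and all $x_s$ with $s\le t$, together with their rows and columns, and set $a=t$.

6. *Compression.* If $\xi$ has $3N$ blocks, let $\xi_1$ be its first $2N$ blocks and set $a=k-N$. For each sensor with $t_k^i<a$, write the right side of (7) as $\hat S_i\xi_1$. Find an orthogonal matrix $\Theta$ such that $\hat S_i\Theta=[\,0\ \ S_i\,]$ for all these sensors, where $S_i$ has $nN$ columns. Substitute $\xi_1=\Theta\operatorname{col}(\theta_0,\theta)$, restore triangular form, and delete $\theta_0$ with its rows and columns.

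**Theorem 1.** *Under Assumption 1, the following hold.*

*(a) For every arrival sequence and every $k\ge1$, Algorithm 1 returns $\hat x_k$ and $P_k$ exactly. It stores $O(n^2N^2)$ numbers, and its tables are computed once in $O(n^3N\log^3N)$ operations.*

*(b) For every arrival sequence and every $T$, the first $T$ steps cost $O(n^3N^2T)$ operations.*

*(c) Under Assumption 2, the expected cost of step $k$ is*
$$O(n^2N+n^3\log^3N),$$
*uniformly in $k$ and in the system matrices.*

See Appendix A for the proof.

**Remark 2.** The proof of (c) uses only (3). It therefore also covers dependent or bursty channels with $\mathbb P(\tau_k^i\ge j)\le ce^{-\lambda j}$, with constants that also depend on $c$. No stability condition is needed.

### 3.2 A matching lower bound

Call an algorithm *algebraic* if step $k$ has the following form. First it computes, free of charge, any real constants from the model, the indicators up to time $k$, and the packets received before time $k$. Then it processes the new packets by a computation tree with the operations $+,-,\times,\div$ and sign tests.

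Algorithm 1 is algebraic, since its square roots do not involve packet values. Let $G_k$ be the number of packets arriving at time $k$ with gap one.

**Theorem 2.** *For every $n$, $N$, $A$ and $Q>0$, there are $R_1,\dots,R_N>0$ with the following property. If $C_i=I$ for all $i$, then every algebraic algorithm that returns $\hat x_k$ almost surely performs, almost surely, at least*
$$\tfrac14\,n(n+1)(G_k-1)$$
*arithmetic operations at step $k$. Under Assumption 2, its expected cost is at least $\tfrac14n(n+1)(\lambda^2N-1)$.*

See Appendix B for the proof. It uses the transcendence degree method of Motzkin and Belaga (see Bürgisser et al., 1997, Chapter 5).

Thus the bound in Theorem 1(c) has the optimal worst-case order in both $n$ and $N$ whenever $N\ge\max\{2\lambda^{-2},\,n\log^3N\}$.

### 3.3 Optimal linear fusion coefficients

The structure in (5) also speeds up Problem 1 itself. The matrix $\Sigma$ is never formed and may be singular.

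**Theorem 3.** *Let Assumption 1 hold.*

*(a) An exact minimizer of Problem 1 can be computed in*
$$O\big(n^4N^2\,[\,n+\bar\tau_k+\log^2(nN)\,]\big)$$
*operations. Under Assumption 2, the expected cost is $O(n^5N^2\log^2N)$.*

*(b) Suppose $\|A\|\le\kappa$, $\|\bar P_i\|\le\kappa$ and $\|F_i^s\|\le\kappa\sigma^s$ for all $i$ and $s$, with known $\kappa\ge1$ and $\sigma\in(0,1)$. Given $\delta\in(0,1)$, one can compute $\hat W$ with $\hat W'V=I$ and*
$$\operatorname{tr}(\hat W'\Sigma\hat W)\le\operatorname{tr}(W'\Sigma W)+\delta\operatorname{tr}(W'W)\qquad\text{whenever }W'V=I.$$
*Under Assumption 2, the expected cost is*
$$O\big(n^3N\log^2(nN/\delta)+n^3\log^3(nN/\delta)\big),$$
*with a constant depending on $\lambda$, $\kappa$ and $\sigma$.*

See Appendix C for the proof.

### 3.4 Stability of the remote state estimate

Wu et al. (2020) assume $(1-\min_i\lambda_i)\rho(A)^2<1$, where $\rho$ is the spectral radius. This pairs the worst channel with the fastest mode. Gupta et al. (2009) found exact conditions when the encoders can be designed, working mainly with two sensors. The threshold below is the $N$-sensor form of their condition, and we do not claim it as new. We verify that both fusion rules attain it with the packets (1).

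**Proposition 1.** *Under Assumptions 1 and 2, the following are equivalent:*

*(i) $\sup_k\mathbb E\operatorname{tr}P_k^{\rm L}<\infty$;*

*(ii) $\sup_k\mathbb E\operatorname{tr}P_k<\infty$;*

*(iii) whenever $Av=\mu v$ with $0\ne v\in\mathbb C^n$,*
$$|\mu|^2\prod_{i:\,C_iv\ne0}(1-\lambda_i)<1.$$

See Appendix D for the proof.

## 4 Example

We compare the two rules analytically for a random walk. Fix $f\in(0,1)$ and take
$$n=1,\qquad A=C_i=R_i=1,\qquad Q=(1-f)^2/f,\qquad\lambda_i=\lambda.$$
The Riccati equation gives $K_i=1-f$ and $F_i=E_i=f$. Hence $D_i=(1-f)^2/(1-f^2)$.

Fix $k\ge2$, and suppose $m\ge1$ packets arrive at time $k$. Let $\omega$ be their total weight in a feasible $W$, and put $r=(1-f)\omega$. Then $W'\Phi_0=1-r$. In (5), keep only the term $s=0$ and the entries of $D$ belonging to these packets. The Cauchy–Schwarz inequality gives
$$W'\Sigma W\ge Q(1-r)^2+\frac{r^2}{m(1-f^2)}\ge\frac1{Q^{-1}+m(1-f^2)}.$$

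On the other hand, each packet with gap one reveals $y_k^i$. Averaging these measurements shows that $P_k\le1/G_k$. By the law of large numbers,
$$\frac{P_k^{\rm L}}{P_k}\ge\frac{G_k}{Q^{-1}+m(1-f^2)}\longrightarrow\frac{\lambda}{1-f^2}\qquad\text{almost surely as }N\to\infty.$$

For every fixed arrival rate, the limit is unbounded as $f\to1$. For $\lambda=0.8$ and $f=0.99$, it exceeds $40$. A loss from memoryless fusion of many sensors was already observed for perfect channels by Chen et al. (2003).

## 5 Conclusion

For local steady-state Kalman estimates sent over Bernoulli channels with rates bounded below, the globally optimal estimate can be computed at an expected cost linear in the number of sensors. For large networks, this cost has the optimal worst-case order among algebraic algorithms. Only the remote estimator has to change. The original linear fusion problem can also be solved faster than the earlier linear programming bound.

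Our results concern exact arithmetic, and rounding errors are not analyzed. We do not know whether the amortized bound for arbitrary arrival sequences is optimal.

## References

Bierman, G. J. (1977). *Factorization Methods for Discrete Sequential Estimation*. Academic Press.

Bürgisser, P., Clausen, M., and Shokrollahi, M. A. (1997). *Algebraic Complexity Theory*. Springer.

Chen, H., Kirubarajan, T., and Bar-Shalom, Y. (2003). Performance limits of track-to-track fusion versus centralized estimation: theory and application. *IEEE Transactions on Aerospace and Electronic Systems*, 39(2).

Chiuso, A., and Schenato, L. (2011). Information fusion strategies and performance bounds in packet-drop networks. *Automatica*, 47(7).

Drummond, O. E. (1997). Tracklets and a hybrid fusion with process noise. *Proceedings of SPIE*, 3163.

Gerasoulis, A. (1988). A fast algorithm for the multiplication of generalized Hilbert matrices with vectors. *Mathematics of Computation*, 50.

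Govaers, F., Chong, C.-Y., Mori, S., and Koch, W. (2015). Comparison of augmented state track fusion methods for non-full-rate communication. *International Conference on Information Fusion*.

Gupta, V., Martins, N. C., and Baras, J. S. (2009). Optimal output feedback control using two remote sensors over erasure channels. *IEEE Transactions on Automatic Control*, 54(7), 1463–1476.

Hestenes, M. R., and Stiefel, E. (1952). Methods of conjugate gradients for solving linear systems. *Journal of Research of the National Bureau of Standards*, 49.

Kaess, M., Ranganathan, A., and Dellaert, F. (2008). iSAM: Incremental smoothing and mapping. *IEEE Transactions on Robotics*, 24(6).

Leong, A. S., Dey, S., and Quevedo, D. E. (2017). Sensor scheduling in variance based event triggered estimation with packet drops. *IEEE Transactions on Automatic Control*, 62(4). arXiv:1511.04792.

Schenato, L. (2007). Optimal sensor fusion for distributed sensors subject to random delay and packet loss. *IEEE Conference on Decision and Control*.

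Sun, S.-L., and Deng, Z.-L. (2004). Multi-sensor optimal information fusion Kalman filter. *Automatica*, 40(6).

von zur Gathen, J., and Gerhard, J. (2013). *Modern Computer Algebra*, 3rd ed. Cambridge University Press.

Wu, Y., Ding, K., Li, Y., and Shi, L. (2020). Optimal unbiased linear sensor fusion over multiple lossy channels with collective observability. arXiv:2012.04896.

## Appendix A. Proof of Theorem 1

**Exactness.** We prove by induction that (I1)–(I3) hold at the end of each time step.

By Lemma 1, passing from $k-1$ to $k$ adds to the exponent one transition term and one term for each new packet. The transition term involves only $x_{k-1}$ and $x_k$. A packet with $k-g\ge a$ involves only stored states. If $k-g<a$, then $t^i_{k-1}=k-g$, and (I2) gives
$$\sum_{s=k-g+1}^kF_i^{k-s}K_iC_ix_s=F_i^{k-a}S_i\theta+\sum_{s=a+1}^kF_i^{k-s}K_iC_ix_s.$$
In this case (I3) implies $g>N\ge h$, so the packet is handled in Step 3.

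All new terms are therefore functions of the enlarged vector $\xi$. Its new density is obtained by adding them to $\|U\xi-u\|^2$. Steps 1 and 3 do this by orthogonal row operations, and Step 2 does it by completing the square. Only constants independent of $\xi$ are discarded.

The matrix formed in Step 1 is block triangular with nonsingular diagonal blocks. Steps 2 and 3 can only increase $U'U$. Thus $U$ stays nonsingular, and (I1) holds after Step 3.

For any partition $\xi=\operatorname{col}(\xi_1,\xi_2)$,
$$\|U\xi-u\|^2=\|U_{11}\xi_1+U_{12}\xi_2-u_1\|^2+\|U_{22}\xi_2-u_2\|^2.$$
The Gaussian integral of the first term over $\xi_1$ does not depend on $\xi_2$. Hence deleting leading rows and columns is exact marginalization. In particular, Step 4 returns $\hat x_k$ and $P_k$.

Step 5 preserves (I1) for the same reason. If it acts, all sensors then satisfy $t_k^i\ge a$, so (I2) is vacuous. The state $x_k$ is always kept.

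In Step 6, the last $N$ blocks are $x_{k-N+1},\dots,x_k$. For the new value of $a$, each sum (7) is a linear function of $\xi_1$, because its terms up to the old value of $a$ are supplied by the old $S_i\theta$. The stacked matrix $\operatorname{col}(\hat S_i)$ has at most $nN$ rows and $2nN$ columns. Its kernel thus has dimension at least $nN$, and a QR factorization provides $\Theta$.

The change of variables and the marginalization preserve (I1), and (I2) holds by construction. Afterwards $\xi$ has $2N$ blocks and $k-a=N$. Since each time step adds only one block, (I3) is also preserved.

**Storage and tables.** The matrices $U$ and $S_i$ have $O(n^2N^2)$ entries in total. Each $M_{i,g}$ is obtained from $D_{i,g}$ by a pivoted Cholesky factorization. The tables therefore take $O(n^3Nh^3)$ operations and contain $O(n^2Nh^3)$ numbers. Since $h=O(\log N)$ and $\log^3N=O(N)$, part (a) follows.

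**Cost of one step.** Step 1 rotates only the last block row and the new rows. Steps 1, 4 and 5 thus cost $O(n^3+n^2N)$, including the initialization of the new block column.

Step 2 costs $O(n^2g^2)$ for each packet, plus $O(n^3h^3)$ for one factorization.

In Step 3, computing the powers of $F_i$ and the matrices $M_{i,g}$ and $H_{i,g}$ costs $O(n^3g)$. The product with $S_i$ costs $O(n^3N)$ and occurs only when $g>N$. There are at most $n$ new rows, supported on at most the last $3\min\{g,N\}$ blocks. They are rotated only against the corresponding trailing rows of $U$. A long packet therefore costs
$$O\big(n^3[\,g+\min\{g,N\}^2\,]\big).\tag{8}$$

A compression costs $O(n^3N^3)$. The first cannot occur before time $3N$, and two compressions are at least $N$ steps apart.

After Step 5, we always have $\min\{k-1,t_k^1,\dots,t_k^N\}\le a$. If $\xi$ has $3N$ blocks, then $k-a\ge2N$. Consequently,
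$$\text{a compression at time }k\text{ implies }\bar\tau_k\ge2N.\tag{9}$$

**Part (b).** Every packet costs $O(n^3Ng)$. The gaps of any one sensor up to time $T$ sum to at most $T$, so all packets together cost $O(n^3N^2T)$. The factorizations in Step 2 obey the same bound because $h^3\le N^2$. So do the at most $T/N$ compressions.

**Part (c).** By (3), sensor $i$ delivers a packet with gap $g$ at time $k$ with probability at most $e^{-\lambda(g-1)}$. The short packets therefore have expected cost
$$O\Big(n^2N\sum_{g\ge1}g^2e^{-\lambda(g-1)}\Big)=O(n^2N).$$
The choice of $h$ gives
$$Ne^{-\lambda h}\le\max\{1,\ Ne^{-\lambda\lfloor N^{2/3}\rfloor}\}=O(1).$$
By (8), the long packets have expected cost
$$O\Big(n^3N\sum_{g>h}g^2e^{-\lambda(g-1)}\Big)=O(n^3h^2Ne^{-\lambda h})=O(n^3h^2).$$
By (9) and a union bound, compression has expected cost $O(n^3N^4e^{-2\lambda N})=O(n^3)$. Adding the remaining cost $O(n^2N+n^3h^3)$ proves (c). ∎

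## Appendix B. Proof of Theorem 2

Take $V_i=I$ and put $\nu=n(n+1)/2$. Choose symmetric matrices $0<\bar P_i<Q$ whose $N\nu$ upper triangular entries are algebraically independent over $\mathbb Q$. This is possible because algebraically dependent tuples form a null set. Define
$$R_i^{-1}=\bar P_i^{-1}-(A\bar P_iA'+Q)^{-1}>0.$$
Then $\bar P_i$ solves the filtering Riccati equation of sensor $i$, so it is the steady-state covariance. The gain $K_i=\bar P_iR_i^{-1}$ is nonsingular.

Condition on the indicators up to time $k$ and on the packets received before time $k$. We may assume $G_k\ge1$. The new packets have a positive joint density, since they contain the independent terms $K_iv_k^i$. The estimate $\hat x_k$ is an affine function of them.

A new packet with gap one enters (6) only through
$$\big\|x_k-K_i^{-1}(p_k^i-F_ip_{k-1}^i)\big\|^2_{R_i^{-1}}.$$
Its coefficient matrix in $\hat x_k$ is therefore
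$$P_kR_i^{-1}K_i^{-1}=P_k\bar P_i^{-1}.\tag{10}$$
This matrix is nonsingular, so no component of $\hat x_k$ is constant.

Consider a branch of the computation tree that is taken with positive probability and has $m$ arithmetic operations. At most $2m$ constants occur as their operands. Let $\mathbb K$ be the field generated over $\mathbb Q$ by these constants.

The outputs of the branch are rational functions over $\mathbb K$ of the new packets. They agree with the affine function $\hat x_k$ on a set of positive Lebesgue measure, and hence identically. Evaluating at rational points where the denominators do not vanish shows that all entries of (10) lie in $\mathbb K$.

Adjoin the $\nu$ upper triangular entries of $P_k$ to $\mathbb K$. By (10), the resulting field contains the entries of $G_k$ of the matrices $\bar P_i$. Comparing transcendence degrees gives
$$2m+\nu\ge G_k\nu.$$
There are only countably many finite branches, so this bound holds almost surely. Finally, $\mathbb E\,G_k\ge\lambda^2N$ under Assumption 2. ∎

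## Appendix C. Proof of Theorem 3

Write $\bar\tau=\bar\tau_k$ and $d=nN$. By (3), $\mathbb P(\bar\tau\ge j)\le Ne^{-\lambda j}$. Hence
$$\mathbb E\,\bar\tau^r=O(\log^rN),\qquad r=1,2,3.\tag{11}$$
For an integer $L\ge\bar\tau$, put $B_i=A_i^{\tau_i}F_i^{L-\tau_i}$ and $\Xi=\sum_{s\ge L}\Phi_sQ\Phi_s'$. Then
$$\Sigma=D+\sum_{s<L}\Phi_sQ\Phi_s'+\Xi,\qquad \Phi_{L+s}^i=B_iF_i^sE_i.\tag{12}$$
The matrices $D$, $B_i$ and $\Phi_s$ for $s<L$ are computed in $O(n^3N(L+1))$ operations.

**Part (a).** Take $L=\bar\tau$. We first multiply $\Sigma$ by a vector $b=\operatorname{col}(b_j)$, using a block version of fast Cauchy matrix multiplication (Gerasoulis, 1988).

We need two standard consequences of FFT multiplication and product trees (von zur Gathen and Gerhard, 2013, Chapter 10). Each of the following takes $O(d\log^2d)$ operations:

* writing a sum of $N$ fractions, with numerators and denominators of degree at most $n$, over the product of their denominators;
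* reducing a polynomial of degree at most $d$ modulo $N$ monic polynomials of degree at most $n$.

The first two terms of (12) are applied to $b$ in $O(n^2N(L+1))$ operations. For the third,
$$(\Xi b)_i=B_i\sum_{s\ge0}F_i^sE_iQc_s,\qquad c_s=\sum_jE_j'(F_j')^sB_j'b_j.$$
The generating function of the vectors $c_s$ is
$$\sum_{s\ge0}c_sz^s=\sum_jE_j'(I-zF_j')^{-1}B_j'b_j=\frac{\pi(z)}{\chi(z)},\qquad\chi(z)=\prod_j\det(I-zF_j),$$
where $\pi(z)=\sum_s\pi_sz^s$ has $n$ components.

The $j$th summand has denominator $\det(I-zF_j)$ and a numerator of degree less than $n_j$. That numerator is found from the first $n_j$ series coefficients in $O(n^3)$ operations. Adding the fractions then gives $\pi$ in $O(nd\log^2d)$ operations.

The polynomial $\chi$ has no zero in the closed unit disc, which contains the spectrum of $F_i$. We may therefore substitute $F_i$ for $z$ in each component of the generating function. This gives
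$$(\Xi b)_i=B_i\,\chi(F_i)^{-1}\sum_sF_i^sE_iQ\pi_s.$$
By the Cayley–Hamilton theorem, $\pi$ and $\chi$ may be reduced modulo $\det(zI-F_i)$. All these reductions cost $O(nd\log^2d)$. Horner's rule then evaluates the sum in $O(n^3)$ operations per sensor.

The characteristic polynomials and the matrices $\chi(F_i)^{-1}$ do not depend on $b$. They are computed once in $O(n^4N+d\log^2d)$ operations. Each product $\Sigma b$ thus costs
$$O\big(n^2N[\,n+\bar\tau+\log^2d\,]\big).\tag{13}$$

Now put $W_0=V(V'V)^{-1}$, and let $\Gamma=I-W_0V'$ be the orthogonal projector onto $\ker V'$. The feasible matrices are $W_0+\Gamma Y$. By convexity, such a matrix is optimal if and only if
$$\Gamma\Sigma\Gamma\,Y=-\Gamma\Sigma W_0.$$
This system is consistent, because $\Gamma\Sigma\Gamma$ and $\Gamma\Sigma^{1/2}$ have the same range.

Apply conjugate gradients to each of the $n$ columns, starting from zero. The iterates stay in that range, on which $\Gamma\Sigma\Gamma$ is positive definite. The method therefore reaches an exact solution in at most $d$ iterations (Hestenes and Stiefel, 1952).

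An iteration needs one product with $\Sigma$ and $O(nd)$ further operations. Multiplying (13) by $nd$ proves the first bound. The expected bound follows from (11) and $\log^2(nN)=O(n\log^2N)$.

**Part (b).** By (2), $\sum_sF_i^sE_iQE_i'(F_i')^s\le\bar P_i$. Since $\|A_i\|\le\|A\|$,
$$\operatorname{tr}\Xi\le\sum_i\operatorname{tr}(B_i\bar P_iB_i')\le d\,\kappa^{2\bar\tau+3}\sigma^{2(L-\bar\tau)}.$$
Choose the least $L>\bar\tau$ for which the right side is at most $\delta$. Then $L=O(\bar\tau+\log(d/\delta))$ and $0\le\Xi\le\delta I$. Put
$$Z=[\Phi_0Q^{1/2}\ \cdots\ \Phi_{L-1}Q^{1/2}],\qquad\hat\Sigma=D+\delta I+ZZ'.$$
By (12), $\Sigma\le\hat\Sigma\le\Sigma+\delta I$.

The matrix $\hat W=\hat\Sigma^{-1}V(V'\hat\Sigma^{-1}V)^{-1}$ solves Problem 1 with $\hat\Sigma$ in place of $\Sigma$. Hence, for every feasible $W$,
$$\operatorname{tr}(\hat W'\Sigma\hat W)\le\operatorname{tr}(\hat W'\hat\Sigma\hat W)\le\operatorname{tr}(W'\hat\Sigma W)\le\operatorname{tr}(W'\Sigma W)+\delta\operatorname{tr}(W'W).$$
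The matrix $D+\delta I$ is block diagonal and positive definite, and $Z$ has $nL$ columns. The matrix inversion lemma therefore gives $\hat W$ in $O(n^3NL^2+n^3L^3)$ operations. Taking expectations with (11) completes the proof. ∎

## Appendix D. Proof of Proposition 1

For an eigenvector $v$ of $A$, put
$$\mathcal S(v)=\{i:C_iv\ne0\},\qquad\beta(v)=\prod_{i\in\mathcal S(v)}(1-\lambda_i).$$
By observability, $\mathcal S(v)$ is nonempty, so $\beta(v)<1$.

**(i) implies (ii).** This follows from $P_k\le P_k^{\rm L}$.

**(ii) implies (iii).** Let $Av=\mu v$, $b_1=\operatorname{Re}v$ and $b_2=\operatorname{Im}v$. Scale $v$ so that $b_1b_1'+b_2b_2'\le Q$. We may then write
$$w_t=w_t^\circ+b_1\alpha_{t,1}+b_2\alpha_{t,2},$$
where the three terms are independent Gaussian vectors and $\alpha_{t,1},\alpha_{t,2}$ are standard normal.

Let $j=\min_{i\in\mathcal S(v)}\tau_k^i$, and consider the variables $\alpha_{t,1},\alpha_{t,2}$ with $k-j\le t<k$. They occur too late to affect any received packet from $\mathcal S(v)$. They do not affect the other sensors either, since $C_iA^sv=0$ for $i\notin\mathcal S(v)$.

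Their contribution to $x_k$ is thus independent of the pair formed by $\mathcal I_k$ and the rest of $x_k$. Hence
$$\operatorname{tr}P_k\ge\sum_{s<j}\big(\|A^sb_1\|^2+\|A^sb_2\|^2\big)=\|v\|^2\sum_{s<j}|\mu|^{2s}.$$
Since $\mathbb P(j>s)=\beta(v)^{s+1}$ for $s<k$,
$$\mathbb E\operatorname{tr}P_k\ge\|v\|^2\sum_{s<k}\beta(v)^{s+1}|\mu|^{2s}.$$
The right side is unbounded in $k$ if $\beta(v)|\mu|^2\ge1$.

**(iii) implies (i).** Write the spectral projector of $A$ for the eigenvalue $\mu$ as $\varphi_\mu(A)$, where $\varphi_\mu$ is a polynomial. Then $V_i'\varphi_\mu(A)=\varphi_\mu(A_i)V_i'$.

Call a set $\mathcal T$ of sensors *$\mu$-complete* if it meets $\mathcal S(v)$ for every eigenvector $v$ belonging to $\mu$. For such a set, the complex subspace
$$\operatorname{range}\varphi_\mu(A)\cap\bigcap_{i\in\mathcal T}\ker V_i'$$
is $A$-invariant and contains no eigenvector, so it is zero. Hence there are complex matrices $Y_i$, zero for $i\notin\mathcal T$, with
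$$\sum_iY_iV_i'\varphi_\mu(A)=\varphi_\mu(A).$$
Fix one such family for each of the finitely many pairs $(\mu,\mathcal T)$.

Let $j_\mu$ be the least $j$ for which $\{i:\tau_k^i\le j\}$ is $\mu$-complete, and let $Y_{\mu,i}$ be the corresponding family. The spectral projectors sum to $I$, so the weights
$$W_i'=\operatorname{Re}\sum_\mu Y_{\mu,i}\,\varphi_\mu(A_i)$$
satisfy $W'V=I$.

Put $r_\mu=\max\{1,|\mu|\}$. By the Jordan form of $A$, the matrix $\varphi_\mu(A_i)A_i^s=V_i'\varphi_\mu(A)A^sV_i$ has norm at most $c(1+s)^nr_\mu^s$. Only sensors with $\tau_k^i\le j_\mu$ are used for $\mu$, so (4) gives
$$\operatorname{tr}P_k^{\rm L}\le c'\sum_\mu(1+j_\mu)^{2n+1}r_\mu^{2j_\mu}.\tag{14}$$
Here $c$ and $c'$ depend only on the model.

If $j_\mu\ge j\ge1$, then some eigenvector $v$ for $\mu$ has $\tau_k^i\ge j$ for all $i\in\mathcal S(v)$. Let $\beta_\mu$ be the largest of the finitely many values $\beta(v)$ for these eigenvectors. A union bound over the sets $\mathcal S(v)$ gives
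$$\mathbb P(j_\mu\ge j)\le2^N\beta_\mu^j.$$
Condition (iii) and $\beta_\mu<1$ imply $\beta_\mu r_\mu^2<1$. The expectation of (14) is therefore bounded uniformly in $k$. ∎
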